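# EXACT LARGE-DIMENSION ASYMPTOTICS OF PROJECTION AND CONTRACTION METHODS ON A RANDOM AFFINE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin test four adaptive inertial projection and contraction algorithms on a box-constrained variational inequality with an $m\times m$ random matrix $G=BB^{\mathsf T}+S+E$. We study this problem as $m\to\infty$. First, the left end of the spectrum of $G$, divided by $(4m/3)^{1/3}$, has the limiting outline $x^4y^2=4x^3-1$. In particular, the smallest real part of an eigenvalue is $(1+o(1))(m/3)^{1/3}$. Second, at iteration numbers of order $m^{2/3}$, the errors of all four algorithms follow one explicit curve, up to a change of time and a power-law factor. This is proved for a small random initial point and step sizes of order $1/m$, under an explicit stability condition and outside a discrete set of inertial parameters. Third, without inertia and under a bound on the relaxation, we determine the eventual linear rate up to a factor $1+o(1)$, for any initial step and any initial point independent of $G$. In that case the predictor step tends to $(1+o(1))/\|G\|$, unless the step size rule eventually always takes its growth branch.

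**Keywords.** Average-case analysis; Non-Hermitian random matrix; Non-monotonic step size; Projection and contraction method; Variational inequality.

## 1. Introduction

Let $\mathscr X=[-2,5]^m$. We consider the problem

$$\text{find } b^*\in\mathscr X \text{ such that } \langle Gb^*,b-b^*\rangle\ge0,\quad\forall b\in\mathscr X,\qquad G=BB^{\mathsf T}+S+E. \tag{VIP}$$

Here $B$ is square, $S$ is skew-symmetric, and $E$ is diagonal. The entries of $B$ and the upper triangular entries of $S$ are uniform on $[-2,2]$, the diagonal entries of $E$ are uniform on $[0,2]$, and all are independent. The solution is $b^*=0$. Matrices of this form go back to Harker and Pang [6] and remain a standard benchmark; see, e.g., [7].

The extragradient method [2] uses two projections onto the feasible set per iteration. The projection and contraction method [3] and its subgradient version [4] use one. Tan and Qin [1] combined the latter two with inertia, anchoring, a non-monotonic step size rule related to [5], and a new parameter $\beta$. They compare the resulting four algorithms on (VIP), which is their Example 4.1, by plotting the error $\|b_n\|$ for several dimensions and parameters. This raises a question: *do such error curves have a limit as the dimension grows, and how do the parameters enter it?*

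Strong monotonicity does not give the answer. A unit vector $x$ orthogonal to $m-1$ columns of $B$ satisfies $\mathbb E\|B^{\mathsf T}x\|^2=4/3$. Hence the modulus of strong monotonicity is bounded in probability, while $\|G\|$ has order $m$. The average-case theories in [8, 9] treat symmetric or normal matrices through their global spectral distribution. That distribution does not detect $S$, since $\|S\|=O(\sqrt m)$. Yet a skew-symmetric term can speed up relaxation [10], and here it determines the rate.

The closest random matrix result is that of Hall and Ho [11], who computed the Brown measure of a self-adjoint element plus an imaginary semicircular element. Our limiting curve is what their formula gives when applied formally to the infinite measure $dx/(\pi\sqrt x)$. Their theorem concerns free random variables, and it does not locate extreme eigenvalues of matrices on a vanishing scale. Small Hermitian perturbations of a hard edge were studied in [12]. Decay curves for non-normal matrices were obtained from products of two resolvents in [13, 14], an approach we also use.

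Put $\ell=(4m/3)^{1/3}$. Our contributions are as follows.

(1) Theorem 3.1 identifies the limiting outline of the spectrum of $G/\ell$ in bounded regions. It gives $\min\operatorname{Re}\operatorname{sp}(G)=(1+o(1))(m/3)^{1/3}$ in probability.

(2) Theorem 3.2 gives the error of each algorithm, up to a factor $1+o(1)$, when $n$ has order $m^{2/3}$. It assumes a small random start, stable steps of order $1/m$, and a non-exceptional inertial parameter. The answer involves one explicit function $\Phi$, which passes from $(2\pi t)^{-1/2}$ at small times to $\frac8{\sqrt3}(2\pi t)^{-1/2}e^{-2^{1/3}t}$ at large times.

(3) Theorem 3.3 treats the algorithms without inertia, under a bound on the relaxation. It needs no smallness of the initial point or step. It gives the eventual linear rate and a dichotomy for the limit of the step sizes. Steps that settle at a spectral threshold are known for gradient methods [15, 16].

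Section 2 recalls the algorithms and the tools. Section 3 proves the three theorems. Section 4 relates them to the experiments in [1], and Section 5 concludes.

## 2. Preliminaries

We write I–IV for Algorithms 3.1–3.4 of [1]. With $s_n=\beta\lambda_n$ and $\phi_n=\min\{\phi,\varepsilon_n/\|b_n-b_{n-1}\|\}$, each computes

$$a_n=b_n+\phi_n(b_n-b_{n-1}),\qquad g_n=P_{\mathscr X}(a_n-s_nGa_n),\qquad r_n=a_n-g_n,$$

$$\upsilon_n=r_n-s_nGr_n,\qquad \omega_n=\frac{\langle r_n,\upsilon_n\rangle}{\|\upsilon_n\|^2},\qquad \lambda_{n+1}=\min\Big\{\frac{\mu\alpha_n\|r_n\|}{\|Gr_n\|},\ \xi_n\lambda_n+\rho_n\Big\}. \tag{2.1}$$

Let $H_n=\{b:\langle a_n-s_nGa_n-g_n,b-g_n\rangle\le0\}$. The remaining steps, and two constants $\gamma$ and $\kappa_0$, are given in the table.

| | $d_n$ | $b_{n+1}$ | $\gamma$ | $\kappa_0$ |
|---|---|---|---|---|
| I | $P_{H_n}(a_n-\eta\lambda_n\omega_nGg_n)$ | $(1-\chi_n-\tau_n)a_n+\tau_nd_n$ | $\tau\eta/\beta$ | $1$ |
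| II | $a_n-\eta\omega_n\upsilon_n$ | as in I | $\tau\eta$ | $1$ |
| III | as in I | $\chi_nf(d_n)+(1-\chi_n)d_n$ | $\eta/\beta$ | $1-\kappa$ |
| IV | as in II | as in III | $\eta$ | $1-\kappa$ |

As in the experiments of [1], we take $\chi_n=1/(n+1)$, $\tau_n=\tau(1-\chi_n)$, and $f(b)=\kappa b$, with $\tau\in(0,1)$ and $\kappa\in[0,1)$. The other conditions of [1] are kept: $\mu\in(0,1)$, $0<\beta\mu<1$, $0<\eta<2\beta$ in I and III, and $0<\eta<2$ in II and IV. Moreover, $1\le\alpha_n\to1$, $\xi_n\ge1$, $\rho_n\ge0$, and $\sum(\xi_n-1+\rho_n)<\infty$.

All parameters are nonrandom, and $\mu,\beta,\eta,\tau,\kappa,\phi$ do not depend on $m$. Put $L=\|G\|$. By [1, Lemma 3.1] and its proof, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_\infty=\lim\lambda_n$ exists.

If $a_n-s_nGa_n\in\mathscr X$, then $H_n=\mathbb R^m$ and all four algorithms reduce to

$$b_{n+1}=c_n\big(I-\gamma\omega_ns_nG(I-s_nG)\big)a_n,\qquad c_n=1-\frac{\kappa_0}{n+1}. \tag{2.2}$$

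If $s_n\|Gr_n\|\le\theta\|r_n\|$ with $\theta<1$, then $2\langle r_n,\upsilon_n\rangle\ge\|\upsilon_n\|^2$ and $\|\upsilon_n\|\ge(1-\theta)\|r_n\|$. Hence

$$\frac12\le\omega_n\le\frac1{1-\theta},\qquad |\omega_n-1|=\frac{|\langle s_nGr_n,\upsilon_n\rangle|}{\|\upsilon_n\|^2}\le\frac{s_n\|Gr_n\|}{(1-\theta)\|r_n\|}. \tag{2.3}$$

"With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The letters $c,C$ denote positive constants independent of $m$. By the classical norm limits [17], w.h.p.

$$L=(4+o(1))\ell^3=(16/3+o(1))m,\qquad\|S\|\le C\sqrt m. \tag{2.4}$$

The first lemma combines [18, Theorem 2.2] with [19, Theorem 2.5].

**Lemma 2.1** ([18, 19]). *Let $Z=A_0+\sum_{i\ge1}x_iA_i$, where the $A_i$ are Hermitian $d\times d$ matrices and the $x_i$ are independent, real, centered, of variance one, and bounded by $2$. Let $Z_{\rm free}=A_0\otimes1+\sum_{i\ge1}A_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family. Suppose that $\|\sum_{i\ge1}A_i^2\|\le2$ and $\sum_{i\ge1}|\operatorname{tr}MA_i|^2\le v^2\|M\|_{\rm HS}^2$ for all $M$, with $v\le1$. Then, with probability at least $1-2de^{-(\log d)^2}$, the spectra of $Z$ and $Z_{\rm free}$ are within Hausdorff distance $Cv^{1/3}(\log d)^2$.*

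For a non-Hermitian $X$, we apply this to $\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. It then controls both $\|X\|$ and $s_{\min}(X):=1/\|X^{-1}\|$.

**Lemma 2.2** ([20]). *If $h$ is entire and $M$ is a matrix with numerical range $\mathcal N$, then $\|h(M)\|\le(1+\sqrt2)\sup_{\mathcal N}|h|$.*

**Lemma 2.3** ([21]). *If $x$ has independent centered entries bounded by $2$, then*
$$\mathbb P\big(|x^{\mathsf T}Mx-\mathbb Ex^{\mathsf T}Mx|>u\big)\le2\exp\big(-c\min\{u^2/\|M\|_{\rm HS}^2,\ u/\|M\|\}\big).$$

**Lemma 2.4** ([22]). *Fix a box in $\mathbb R^3$. If a real polynomial $P$ of degree at most two has a coefficient of modulus at least $1/2$, then the part of the box where $|P|\le u$ has measure at most $C\sqrt u$.*

## 3. Main Results

We use the notation

$$\hat G=G/\ell,\quad \hat S=S/\ell,\quad W=BB^{\mathsf T}/\ell,\quad K=(W+1)^{-1/2},\quad \nu=\frac4{3\ell^2},$$

$$R(z)=(\hat G-z)^{-1},\qquad X(z)=K(\hat G-z)K.$$

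Thus $\nu$ is the variance of $\hat S_{ij}$. For $J_{ij}=\mathbf e_i\mathbf e_j^{\mathsf T}-\mathbf e_j\mathbf e_i^{\mathsf T}$, direct multiplication gives

$$\sum_{i<j}J_{ij}^{\mathsf T}MJ_{ij}=(\operatorname{tr}M)I-M^{\mathsf T}. \tag{3.1}$$

### 3.1. The left end of the spectrum

Define

$$\mathcal C=\{x+iy:x>0,\ x^4y^2\le4x^3-1\},\quad U=\{w:2|w|^2\operatorname{Re}w>1\},\quad \Psi(w)=\frac1w-w^2 .$$

The boundary of $\mathcal C$ is smooth, and its leftmost point is $x_*=4^{-1/3}$.

The map $\Psi$ sends $U$ conformally onto $\mathbb C\setminus\mathcal C$. Indeed, for $w=|w|e^{i\vartheta}\in\partial U$ we have $\Psi(w)=(2\cos\vartheta)^{-2/3}(1-2i\sin2\vartheta)$, which parametrizes $\partial\mathcal C$. Put $q(w_1,w_2)=1/(w_1w_2(w_1+w_2))$. Then
$$\Psi(w_1)-\Psi(w_2)=-(w_1^2-w_2^2)(1+q).$$
Since $|w_1+w_2|\ge2\sqrt{\operatorname{Re}w_1\operatorname{Re}w_2}$, we have $|q|<1$ on $U\times\overline U$. So $\Psi$ is injective on $U$ and $\Psi(U)$ misses $\partial\mathcal C$. The number of roots in $U$ of $w^3+zw-1$ is constant on the connected set $\mathbb C\setminus\mathcal C$, and $\Psi(1)=0$. This proves the claim. We denote the inverse map by $w(z)$.

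**Lemma 3.1.** *Almost surely, for every $h$ such that $(1+x)h(x)$ is continuous on $[0,\infty]$,*
$$\nu\operatorname{tr}h(W)\to\int_0^\infty\frac{h(x)}{\pi\sqrt x}\,dx.$$
*In particular, locally uniformly in the open right half-plane,*
$$\nu\operatorname{tr}(W+w^2)^{-1}\to1/w,\qquad\nu\operatorname{tr}\big[(W+w_1^2)^{-1}(W+w_2^2)^{-1}\big]\to q(w_1,w_2).$$

*Proof.* Fix $u>0$ and let $P=(BB^{\mathsf T}+\ell u)^{-1}$. Define $P_j$ in the same way with the column $B_j$ removed. The Sherman–Morrison formula gives
$$\ell u\operatorname{tr}P=\sum_{j=1}^m\frac1{1+B_j^{\mathsf T}P_jB_j},\qquad|\operatorname{tr}P_j-\operatorname{tr}P|\le\frac1{\ell u}.$$
By Jensen's inequality, $\operatorname{tr}P_j\ge m/(4m+\ell u)$. Also $\|P_j\|\le1/(\ell u)$ and $\|P_j\|_{\rm HS}^2\le\operatorname{tr}P_j/(\ell u)$. Lemma 2.3 and the Borel–Cantelli lemma show that $B_j^{\mathsf T}P_jB_j=(\frac43+o(1))\operatorname{tr}P$ uniformly in $j$. Thus $\ell u\operatorname{tr}P\,(1+\frac43\operatorname{tr}P)\sim m$, that is, $\nu\operatorname{tr}(W+u)^{-1}\to u^{-1/2}$.

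This is the assertion for $h(x)=1/(x+u)$. The functions $(1+x)/(u+x)$ with rational $u>0$ span a dense subspace of $C[0,\infty]$, and $\nu\operatorname{tr}K^2$ is bounded. The lemma follows. □

From now on we may condition on a sequence of matrices $B$ for which Lemma 3.1 holds. The next proof uses a Fock space factorization in the spirit of Lehner [23].

**Lemma 3.2.** *Each of the following holds w.h.p.*

(a) *The numerical range of $\hat G$ lies in $\Sigma=\{x+iy:x\ge0,\ |y|\le3(1+x)\}$.*

(b) *For a given compact set $\mathcal D\subset\mathbb C\setminus\mathcal C$, we have $s_{\min}(X(z))\ge c(\mathcal D)>0$ on $\mathcal D$.*

(c) *For a given $z_0\in\partial\mathcal C$, there are points $z_m\to z_0$, depending only on $B$, with $s_{\min}(X(z_m))\le2\ell^{-1/4}$.*

*Proof.* Condition also on $E$. The coefficient matrices of $X(z)$ are $\sqrt\nu KJ_{ij}K$. By (3.1) and $\nu\operatorname{tr}K^2\to1$, Lemma 2.1 applies with $v=2\sqrt\nu$. For fixed $z$, it compares $X(z)$ and $K\hat SK$ with their free models, with error at most $\ell^{-1/4}$ w.h.p.

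Realize $\mathsf s_{ij}=l_{ij}+l_{ij}^*$ by creation operators on the full Fock space, and set $V=\sqrt\nu\sum_{i<j}J_{ij}\otimes l_{ij}$. The free model of $\hat S$ is $V-V^*$, and (3.1) gives

$$V^*MV=\nu\big((\operatorname{tr}M)I-M^{\mathsf T}\big). \tag{3.2}$$

In particular $\|KVK\|^2\le\nu\operatorname{tr}K^2$, so $\|K\hat SK\|\le3$ w.h.p. Hence $|\langle\hat Sx,x\rangle|\le3(1+\langle Wx,x\rangle)$ for complex unit vectors $x$. This proves (a).

For $\operatorname{Re}w>0$, put $D=(W+w^2)^{-1}$, $N=DV$, and $z'=\nu\operatorname{tr}D-w^2$. Then $z'\to\Psi(w)$. By (3.2),
$$(I-V^*D)D^{-1}(I+DV)=W+V-V^*-z'+\nu D.$$
So the free model of $X(z')$ differs by $O(1/\ell)$ from

$$Y=(I-KV^*DK^{-1})\,(KD^{-1}K)\,(I+K^{-1}NK). \tag{3.3}$$

The middle factor and its inverse are bounded. Moreover,
$$\|K^{-1}N\|^2\le\nu\operatorname{tr}(D^*K^{-2}D)\le C,\qquad N^*N=\nu\operatorname{tr}(D^*D)I-\nu(D^*D)^{\mathsf T},$$
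and $\nu\operatorname{tr}(D^*D)\to1/(2|w|^2\operatorname{Re}w)$.

If $w\in U$, then $\|N\|\le1-c$. The last factor in (3.3) then has the bounded inverse $I-K^{-1}N(I+N)^{-1}K$. The adjoint of the first factor has the same form, with $\bar w$ and $-V$ in place of $w$ and $V$. Thus $s_{\min}(Y)\ge c$, which proves (b) at the point $\Psi(w)$. Since $s_{\min}(X(z))$ is $1$-Lipschitz in $z$, a finite cover proves (b).

Finally, let $z_0=\Psi(w_0)$ with $w_0\in\partial U$. By the intermediate value theorem on the ray through $w_0$, there are $w_m\to w_0$ with $\nu\operatorname{tr}(D^*D)=1$. Let $z_m$ be the corresponding $z'$. Then $(1-C\nu)I\le N^*N\le I$.

Take a unit vector $\mathbf f_0$ in the vacuum level, let $k=\lfloor\ell\rfloor$, and set $\mathbf f=\sum_{j=1}^k(-N)^j\mathbf f_0$. The summands lie in different Fock levels, so $\|K^{-1}\mathbf f\|^2\ge\|\mathbf f\|^2\ge\ell/2$. On the other hand,
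$$(I+K^{-1}NK)K^{-1}\mathbf f=-K^{-1}N\big(I-(-N)^k\big)\mathbf f_0$$
is bounded. Hence $s_{\min}(Y)\le C\ell^{-1/2}$, and (c) follows. □

A small singular value of a non-normal matrix need not come from a nearby eigenvalue. To obtain eigenvalues, we need a fractional moment bound of the kind introduced in [24].

**Lemma 3.3.** *For every $z\in\mathbb C$, we have $\mathbb E\|R(z)\|^{1/4}\le Cm^3$.*

*Proof.* It suffices to bound the $1/4$-moment of each entry of $(G-z)^{-1}$ by a constant. For $i<j$, the block of this inverse on $\{i,j\}$ is almost surely the inverse of a Schur complement
$$M=\begin{pmatrix}E_{ii}+c_{11}&S_{ij}+c_{12}\\-S_{ij}+c_{21}&E_{jj}+c_{22}\end{pmatrix},$$
where the $c_{kl}$ do not depend on $(E_{ii},E_{jj},S_{ij})$. In these three variables, $\det M$ is a quadratic polynomial with coefficients $1$, $c_{11}$, $c_{22}$, $c_{12}-c_{21}$, and $c_{11}c_{22}-c_{12}c_{21}$.

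Let $\Lambda\ge1$ be their largest modulus. Then $|c_{12}c_{21}|\le2\Lambda^2$ and $|c_{12}-c_{21}|\le\Lambda$, so all $|c_{kl}|\le2\Lambda$. Therefore $\|M^{-1}\|\le C\Lambda/|\det M|$. Lemma 2.4, applied to the real or imaginary part of $\det M/\Lambda$, gives $\mathbb P(\|M^{-1}\|>u)\le Cu^{-1/2}$. □

**Theorem 3.1.** *A given compact set disjoint from $\mathcal C$ contains no eigenvalue of $G/\ell$, w.h.p. A given neighborhood of a point of $\partial\mathcal C$ contains an eigenvalue of $G/\ell$, w.h.p. Moreover,*
$$\frac{\min\operatorname{Re}\operatorname{sp}(G)}{(m/3)^{1/3}}\to1\quad\text{in probability}.$$

*Proof.* The first assertion is Lemma 3.2(b).

For the second, let $\Delta$ be the disc of radius $2\varrho$ about $z_0\in\partial\mathcal C$. By Lemma 3.3 and Markov's inequality, $\int_\Delta\|R\|^{1/4}\le m^4$ w.h.p. Suppose that $\Delta$ contains no eigenvalue. Then $\|R\|^{1/4}$ is subharmonic on $\Delta$, so $\|R(z)\|\le Cm^{16}$ for $|z-z_0|\le\varrho$. Since $X^{-1}=K^{-1}RK^{-1}$, we get $\|X(z)^{-1}\|\le m^{19}$ there.

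Choose a closed disc, with center $z_1$ and radius $r\le\varrho/4$, that meets $\mathcal C$ only at $z_0$. By Lemma 3.2(b), $\|X^{-1}\|\le C_\delta$ on $|z-z_1|\le r-\delta$. Hadamard's three circles theorem gives
$$\max_{|z-z_1|\le r+\delta}\|X(z)^{-1}\|\le C_\delta\,m^{19\vartheta},\qquad\vartheta=\frac{\log((r+\delta)/(r-\delta))}{\log(2r/(r-\delta))}.$$
Fix $\delta$ so small that $19\vartheta<1/13$. By Lemma 3.2(c), the left side is at least $cm^{1/12}$ w.h.p. This is a contradiction for large $m$.

Finally, $\Sigma\cap\{\operatorname{Re}z\le x_*-\delta\}$ is compact and disjoint from $\mathcal C$, while $x_*\in\partial\mathcal C$. The last assertion follows from Lemma 3.2(a) and $\ell x_*=(m/3)^{1/3}$. □

### 3.2. The limiting error curve

For $z_1,z_2\notin\mathcal C$ and $w_j=w(z_j)$, put
$$\Theta(z_1,z_2)=\frac1{w_1w_2(w_1+w_2)-1}.$$
This function is analytic, since $|q|<1$. For $t>0$, let $\psi_t(w)=(2w+w^{-2})e^{t(w^2-1/w)}$ and define

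$$\Phi(t)=\frac1{4\pi^2}\iint_{\mathbb R^2}\frac{\psi_t(w_1)\psi_t(w_2)}{w_1w_2(w_1+w_2)-1}\,dy_1dy_2,\qquad w_j=1+iy_j. \tag{3.4}$$

Define $\Phi_k$ by the same formula with $\Psi^k\psi_t$ in place of $\psi_t$, so that $\Phi_0=\Phi$.

**Lemma 3.4.** *If $\operatorname{Re}z_1,\operatorname{Re}z_2\le-1$, then $\nu\operatorname{tr}[R(z_1)^{\mathsf T}R(z_2)]\to\Theta(z_1,z_2)$ in probability.*

*Proof.* We take expectations over $S$ and integrate by parts approximately, as in [25]. For $\operatorname{Re}z\le-1$, the Hermitian part of $X(z)$ is at least $I$. Thus $R=KX^{-1}K$ with $\|X^{-1}\|\le1$ for every $S$.

Consequently, each quantity $\nu\operatorname{tr}(\cdots)$ below is bounded. Its derivative in $\hat S_{ij}$ has the form $\nu\operatorname{tr}(J_{ij}M)$ with $\|M\|_{\rm HS}^2\le C/\nu$. By the Poincaré inequality on a cube, its variance is $O(\nu^2)$.

Let $R=R(z)$, $g=\mathbb E\,\nu\operatorname{tr}R$, and $D=(W+g-z)^{-1}$. Since $\operatorname{Re}g\ge0$, we have $\|K^{-1}DK^{-1}\|\le1$. Also $R=D-D(\hat S+E/\ell-g)R$. Let $F$ be either a bounded function of $W$ or $R(z_1)^{\mathsf T}$. Then

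$$\nu\operatorname{tr}RF=\nu\operatorname{tr}DF+g\,\nu\operatorname{tr}DRF-\nu\sum_{i<j}\hat S_{ij}\operatorname{tr}(DJ_{ij}RF)+O(1/\ell). \tag{3.5}$$

Taylor's formula gives $\mathbb E[\hat S_{ij}h]=\nu\mathbb E[\partial_{ij}h]+O(\ell^{-3}\sup|\partial_{ij}^2h|)$. For $h=\operatorname{tr}(DJ_{ij}RF)$, the second derivative is a sum of traces, each containing three factors $KJ_{ij}K$ and otherwise bounded factors. It is therefore at most $C\|K\mathbf e_i\|^2\|K\mathbf e_j\|^2$. The total remainder in (3.5) is $O(\nu\ell^{-3}(\operatorname{tr}K^2)^2)=O(1/\ell)$.

Now $\partial_{ij}R=-RJ_{ij}R$ and $\partial_{ij}R^{\mathsf T}=R^{\mathsf T}J_{ij}R^{\mathsf T}$. We sum over $i<j$ by (3.1), whose transposed term contributes $O(\nu)$. By the variance bound, the term coming from $\partial_{ij}R$ cancels $g\,\nu\operatorname{tr}DRF$ in expectation, up to $o(1)$.

If $F$ is a function of $W$, we obtain

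$$\mathbb E\,\nu\operatorname{tr}RF=\nu\operatorname{tr}DF+o(1). \tag{3.6}$$

Take $F=I$. By Lemma 3.1, any limit point $w$ of $\sqrt{g-z}$ satisfies $\Psi(w)=z$ and $\operatorname{Re}w\ge1$. Hence $g-z\to w(z)^2$.

If $z=z_2$ and $F=R(z_1)^{\mathsf T}$, the derivative of $F$ adds one term, and we obtain
$$\mathbb E\,\nu\operatorname{tr}RF=(\mathbb E\,\nu\operatorname{tr}DF)(1+\mathbb E\,\nu\operatorname{tr}RF)+o(1).$$
By (3.6) at $z_1$ and Lemma 3.1, $\mathbb E\,\nu\operatorname{tr}DF\to q(w_1,w_2)$. The limit is therefore $q/(1-q)=\Theta$. □

**Lemma 3.5.** *Let $b$ be uniform on $[0,1]^m$ and independent of $G$. Then $\|R(-1)b\|\le C\ell$ w.h.p. For $k=0,1,2$,*
$$4\ell^{-2}\|\hat G^ke^{-t\hat G}b\|^2\to\Phi_k(t)>0$$
*in probability, locally uniformly in $t>0$. Furthermore,*

$$\Phi(t)\sim\frac1{\sqrt{2\pi t}}\quad(t\to0),\qquad\Phi(t)\sim\frac8{\sqrt3}\,\frac{e^{-2^{1/3}t}}{\sqrt{2\pi t}}\quad(t\to\infty). \tag{3.7}$$

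*Proof.* The law of $G$ is invariant under conjugation by diagonal sign matrices. We may thus take $b$ uniform on $[-1,1]^m$. By Lemmas 2.3 and 3.4,
$$\Theta_m:=4\ell^{-2}b^{\mathsf T}R(z_1)^{\mathsf T}R(z_2)b\to\Theta(z_1,z_2)\qquad(\operatorname{Re}z_j\le-1).$$
In particular $\|R(-1)b\|\le C\ell$ w.h.p. By Lemma 3.2(a) and the resolvent identity,
$$\|R(z)b\|\le\Big(1+\frac{|z+1|}{\operatorname{dist}(z,\Sigma)}\Big)\|R(-1)b\|.$$
Vitali's theorem, applied along almost surely convergent subsequences, extends $\Theta_m\to\Theta$ to $(\mathbb C\setminus\Sigma)^2$.

Write $\hat G^ke^{-t\hat G}$ as a Cauchy integral over $\Gamma=\{x+iy:|y|=4(x+2)\}$. By dominated convergence, the required limit is

$$\frac1{(2\pi i)^2}\int_\Gamma\!\int_\Gamma(z_1z_2)^ke^{-t(z_1+z_2)}\Theta(z_1,z_2)\,dz_1dz_2. \tag{3.8}$$

Substitute $z_j=\Psi(w_j)$ and move both contours within $U$ to $\operatorname{Re}w_j=1$. The Gaussian decay of $e^{tw^2}$ between the contours justifies this, and the result is $\Phi_k(t)$.

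Expanding $q/(1-q)$ as a geometric series gives
$$\Phi_k(t)=\sum_{j\ge1}\int_0^\infty\frac{x^{j-1}}{(j-1)!}\Big(\frac1{2\pi}\int_{\mathbb R}\Psi(w)^k\psi_t(w)w^{-j}e^{-xw}dy\Big)^2dx,\qquad w=1+iy.$$
Each inner integral is real and analytic in $x$. By Fourier uniqueness, it is not identically zero. Hence $\Phi_k(t)>0$.

For $t\to0$, move the contours to $\operatorname{Re}w_j=t^{-1/2}$ and rescale. This yields
$$\sqrt t\,\Phi(t)\to\frac1{4\pi^2}\iint\frac{4e^{w_1^2+w_2^2}}{w_1+w_2}\,dy_1dy_2=\frac1\pi\int_0^\infty e^{-x^2/2}dx=\frac1{\sqrt{2\pi}}.$$

For $t\to\infty$, let $w_*=2^{-1/3}$. Then $\Psi(w_*)=x_*$ and $\Psi'(w_*)=-4w_*$, so $w(z)$ extends analytically to a neighborhood of $x_*$. The denominator of $\Theta$ vanishes at $(x_*,x_*)$, with $z_2$-derivative $-3w_*/4$. Near this point we can therefore write
$$\Theta=\frac{h(z_1,z_2)}{\zeta(z_1)-z_2},\qquad h(x_*,x_*)=\frac4{3w_*},$$
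with $h$ and $\zeta$ analytic. On $\partial\mathcal C$ we have $\zeta(z)=\bar z$, because $q(w,\bar w)=1$ on $\partial U$.

Fix a small $\delta>0$. Deform $\Gamma$ outside $\mathcal C$ so that its part in $\operatorname{Re}z\le x_*+\delta$ follows $\partial\mathcal C$ at a fixed distance much smaller than $\delta$. The points with $\operatorname{Re}z_1\ge x_*+\delta/2$ contribute $O(e^{-(2x_*+\delta/4)t})$ to (3.8). For the other $z_1$, replace the left part of the $z_2$-contour by its chord on $\operatorname{Re}z_2=x_*+\delta$. This crosses only the pole $\zeta(z_1)$, and the chord contributes an error of the same size.

With one more such error, move the remaining $z_1$-arc onto $\partial\mathcal C$. There $z_1+\zeta(z_1)=2x_*+x_*^2y^2/6+O(y^4)$, where $y=\operatorname{Im}z_1$. Laplace's method gives
$$\Phi(t)\sim\frac1{2\pi}\cdot\frac4{3w_*}\cdot\frac1{x_*}\sqrt{\frac{6\pi}t}\;e^{-2x_*t}.$$
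Since $w_*x_*=1/2$, this is (3.7). □

We now return to the algorithms and impose two conditions.

(C1) There are constants $0<\theta_0\le\theta_1<1$ such that, w.h.p., $\theta_0\le s_nL\le\theta_1$ for all $n\le m$.

(C2) $0\le\phi<1$ and $\displaystyle\frac{\gamma}{1-\theta_1}\max_{0\le x\le\theta_1}x(1-x)<\bar h:=\frac{2(1-\phi)^2}{1-\phi+2\phi^2}$.

By (2.4), Condition (C1) holds if $\lambda_1\ge c/m$ and $\frac{16}3m\beta(\lambda_1+\sum\rho_n)\prod\xi_n\le\theta'$ for some $\theta'<\theta_1$. The constant $\bar h$ is familiar from relaxed inertial proximal methods [26].

Put $\sigma=\kappa_0/(1-\phi)$ and $p_n(z)=\gamma\omega_ns_n\ell z(1-s_n\ell z)$. Define polynomials by $P_0=P_1=1$ and
$$P_{n+1}=c_n(1-p_n)\big(P_n+\phi(P_n-P_{n-1})\big).$$
As long as (2.2) holds and $\phi_n=\phi$, the start $b_0=b_1$ gives $b_n=P_n(\hat G)b_1$. The coefficients of $P_n$ depend on $G$ and $b_1$, so we need estimates that are uniform in them.

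**Lemma 3.6.** *The limit $A=\lim n^\sigma P_n(0)$ exists and depends only on $\kappa_0$ and $\phi$. It is nonzero outside a set of $\phi$ with no accumulation point in $[0,1)$.*

*Suppose that* (C2), (2.4) *and the conclusion of Lemma 3.2(a) hold, and fix $t_0>1$. The following estimates are uniform over $z$ in the numerical range of $\hat G$ and over all sequences with $\theta_0\le s_nL\le\theta_1$ and $\frac12\le\omega_n\le\frac1{1-\theta_1}$.*

(a) *$|P_n(z)|\le Cn^{-\sigma}e^{-cn|z|/\ell^2}$ for $1\le n\le t_0\ell^2$.*

(b) *$(1+|z|)^3|n^\sigma P_n(z)-Ae^{-t_n'z}|\to0$ for $\ell^2/t_0\le n\le t_0\ell^2$, where $t_n'=\frac{\gamma\ell}{1-\phi}\sum_{k<n}\omega_ks_k$.*

*Proof.* Let $e_n=\frac\phi{1-\phi}(P_n-P_{n-1})$, $u_n=P_n+e_n$, and $h_n=1-c_n(1-p_n)$. Then
$$\binom{u_{n+1}}{e_{n+1}}=M(h_n)\binom{u_n}{e_n},\qquad M(h)=\begin{pmatrix}1&0\\0&\phi\end{pmatrix}-\frac h{1-\phi}\binom1\phi\begin{pmatrix}1&-\phi\end{pmatrix}.$$
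For real $h$, write $\tilde h=h/(1-\phi)$ and $y=u-\phi e$. Applying $M(h)$ changes $u^2+e^2$ by
$$-(1-\phi^2)e^2-2\tilde h\phi(1+\phi)ye-\tilde h\big(2-\tilde h(1+\phi^2)\big)y^2.$$
This form is negative definite for $0<h<\bar h$, so $\|M(h)\|<1$ there. Since the largest singular value of $M(0)$ is simple, bounded complex $h$ also satisfy

$$\log\|M(h)\|\le-\operatorname{Re}\frac h{1-\phi}+C|h|^2. \tag{3.9}$$

The numbers $s_n\ell$ have order $\ell^{-2}$, and $|z|\le4\operatorname{Re}z+3$ on $\Sigma$. If $|z|\le\delta\ell^2$ with $\delta$ small, then (3.9) gives
$$\log\|M(h_n)\|\le-\frac\sigma{n+1}+\frac C{n^2}-\frac{c|z|-C}{\ell^2}.$$
If $|z|>\delta\ell^2$, then (2.4) places $s_n\ell z$ within $o(1)$ of $[c\delta,\theta_1]$. By (C2), $\|M(h_n)\|\le1-c$ for all $n$ beyond a fixed index. Since $|z|\le5\ell^2$, both cases give the bound in (a) for $|u_n|+|e_n|$.

For bounded $z$ and $n\le t_0\ell^2$, we have $h_n=O(1/n)$. Then $e_{n+1}=\phi e_n+O(n^{-\sigma-1})$, so $e_n=O(n^{-\sigma-1})$. Consequently
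$$u_{n+1}=\Big(1-\frac{h_n}{1-\phi}\Big)u_n+O(n^{-\sigma-2}),$$
and $n^\sigma e^{t_n'z}u_n$ has increments $O(n^{-2})$. At $z=0$ this holds for all $n$, so $A$ exists. For each fixed $n$, $u_n(z)-u_n(0)\to0$ and $t_n'\to0$ as $m\to\infty$. This proves (b) for bounded $z$. For large $|z|$, both terms in (b) are $O(e^{-c|z|})$, by (a).

At $z=0$, (3.9) and these estimates hold locally uniformly for complex $|\phi|<1$. So $A$ is analytic in $\phi$. At $\phi=0$ it equals $\lim n^{\kappa_0}\prod_{k<n}c_k>0$, and its zeros are therefore isolated. □

**Theorem 3.2.** *Assume* (C1), (C2), *and $A\ne0$. Start any of Algorithms I–IV from $b_0=b_1=\delta_mb$, where $b$ is uniform on $[0,1]^m$ and independent of $G$, and $0<\delta_m\le m^{-1}\min\{1,\varepsilon_1,\dots,\varepsilon_m\}$. Then, for every $t_0>1$,*
$$\|b_n\|=(1+o(1))\,\frac{\delta_m|A|\,\ell}{2\,n^{\sigma}}\sqrt{\Phi(t_n)},\qquad t_n=\frac{\gamma\beta\ell}{1-\phi}\sum_{k<n}\lambda_k,$$
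*in probability, uniformly for $\ell^2/t_0\le n\le t_0\ell^2$.*

*Proof.* The bounds on $\omega_n$ required in Lemma 3.6 follow from (C1) and (2.3). We first show by induction that $b_n=P_n(\hat G)b_1$ for $n\le t_0\ell^2$. If this holds up to $n$, then Lemmas 2.2 and 3.6(a) bound $\|b_n\|$ and $\|b_{n-1}\|$ by $C\delta_m\sqrt m$. For large $m$, it follows that $\phi_n=\phi$ and $a_n-s_nGa_n\in\mathscr X$. So (2.2) applies.

The algorithm does not stop in this range. Indeed, $a_n$ is a nonzero polynomial in $G$ of degree less than $m$ applied to $b$, and $b$ is almost surely a cyclic vector.

Now write $b=(\hat G+1)R(-1)b$. Lemmas 2.2, 3.5 and 3.6(b) give
$$\big\|\hat G^k\big(n^\sigma b_n/\delta_m-Ae^{-t_n'\hat G}b\big)\big\|=o(\ell),\qquad k=0,1,2,$$
uniformly in the stated range. The same estimate holds for $a_n=(1+\phi)b_n-\phi b_{n-1}$. The times $t_n'$ stay in a compact subset of $(0,\infty)$. Lemma 3.5 therefore proves the theorem with $t_n'$ in place of $t_n$.

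Since $A\ne0$ and $\Phi_1>0$, it also shows that $\|\hat G^2a_n\|/\|\hat Ga_n\|$ is bounded. By (2.3), $\omega_n=1+O(\ell^{-2})$ in this range. As $t_0$ is arbitrary and all $\omega_n$ are bounded, $t_n'-t_n\to0$ uniformly. The continuity of $\Phi$ completes the proof. □

### 3.3. The limiting step size and the eventual rate

We now set $\phi=0$ and drop (C1) and (C2). The initial step is arbitrary, and $b_1$ is any point independent of $G$. The box may be active at first, so the iterates can depend on $G$ in a complicated way. An algebraic argument shows that no eigencomponent is ever lost. As usual, we consider runs that are defined for all $n$ and do not stop, so $b_n\ne0$.

**Lemma 3.7.** *Let $m\ge5$. Almost surely, $G$ has simple spectrum and every nonzero iterate $b_n$ has a nonzero component along each eigenvector of $G$.*

*Proof.* Condition on $b_1$. Let $\mathbb F_0$ be the countable field generated by its coordinates and all the parameters. The matrix $G$ has a density, so its entries are almost surely algebraically independent over $\mathbb F_0$. Let $\mathbb F$ be the field obtained by adjoining them. The characteristic polynomial of $G$ has Galois group $\mathfrak S_m$ over $\mathbb F$, as one sees by specializing to a generic companion matrix.

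The algorithms use only field operations, comparisons, and square roots. Thus the entries of $b_n$ lie in a Galois extension $\mathbb F'$ of $\mathbb F$ whose degree is a power of two. Over $\mathbb F'$, the Galois group is a normal subgroup of $\mathfrak S_m$ whose index is a power of two. It contains the alternating group and is transitive.

The characteristic polynomial therefore stays irreducible over $\mathbb F'$. Hence every nonzero vector with entries in $\mathbb F'$ is cyclic for $G$, which is the assertion. □

**Theorem 3.3.** *Let $\phi=0$ and $\gamma<8(1-\beta\mu)$, and let $b_1$ be independent of $G$. Fix $\epsilon>0$. Then w.h.p. each of Algorithms I–IV, if it generates an infinite sequence, has the following properties.*

(a) *$\beta\lambda_\infty L\le1+\epsilon$. Moreover, $\beta\lambda_\infty L\ge1-\epsilon$ unless $\lambda_{n+1}=\xi_n\lambda_n+\rho_n$ for all large $n$.*

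(b) *As $n\to\infty$, every limit point of*
$$\frac{-\log\|b_n\|}{n\,\gamma\beta\lambda_\infty(m/3)^{1/3}}$$
*lies in $[1-\epsilon,1+\epsilon]$.*

*Proof.* Fix a small $\delta>0$, take $m$ large, and then let $n\to\infty$. Put $s=\beta\lambda_\infty$ and $T=sG$. Choose $\theta\in(\beta\mu,1)$ with $\gamma<8(1-\theta)$. By (2.1), the hypothesis of (2.3) holds for all large $n$.

By [1, Lemmas 3.3 and 3.4], $\|d_n\|\le\|a_n\|$ for all large $n$. So $\|b_{n+1}\|\le c_n\|b_n\|$, and $b_n\to0$. Eventually (2.2) holds. The component of $b_n$ belonging to an eigenvalue $z$ of $G$ is then multiplied at each step by

$$c_n\big(1-\gamma\omega_ns_nz(1-s_nz)\big). \tag{3.10}$$

By Lemma 3.7, none of these components vanishes.

We use a standard triangular truncation estimate; compare [27]. Restrict $G$ to an invariant subspace and choose an orthonormal Schur basis. The strictly upper triangular part equals that of the compression of $G-G^{\mathsf T}=2S$. Splitting it into dyadic blocks bounds its norm by

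$$2\|S\|\lceil\log_2m\rceil=o(L). \tag{3.11}$$

Applied to the whole space, this shows that $G$ has an eigenvalue of modulus $(1+o(1))L$. That eigenvalue is $(1+o(1))L$, since its real part is nonnegative and its imaginary part is at most $\|S\|$ in modulus. If $sL>1+\delta$, its multiplier (3.10) eventually has modulus at least $1+c$. This contradicts $b_n\to0$. Hence $sL\le1+\delta$.

Call an eigenvalue $x$ of $T$ *low* if $|x|\le\delta$, *high* if $|1-x|\le2\delta$, and *intermediate* otherwise. The intermediate eigenvalues are within $o(1)$ of $[\delta/2,1-\delta]$. Since $\gamma/(4(1-\theta))<2$, their multipliers eventually have modulus at most $1-c_\delta$. By Theorem 3.1 and Lemma 3.2(a), the multiplier of a leftmost eigenvalue eventually has modulus at least $1-C\ell^{-2}$. So the intermediate components are negligible, and
$$r_n=r_n^-+r_n^++o(\|r_n\|),$$
where $r_n^-$ and $r_n^+$ lie in the low and high invariant subspaces.

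By (3.11), $\|Tr_n^-\|\le2\delta\|r_n^-\|$ and $\|(I-T)r_n^+\|\le3\delta\|r_n^+\|$. Since $\|T-T^{\mathsf T}\|=o(1)$,
$$|\langle r_n^+,r_n^-\rangle|=|\langle(I-T)r_n^+,r_n^-\rangle+\langle r_n^+,T^{\mathsf T}r_n^-\rangle|\le6\delta\|r_n^+\|\|r_n^-\|.$$
It follows that $\|r_n^\pm\|\le2\|r_n\|$ and
$$s_nGr_n=r_n^++O(\delta\|r_n\|),\qquad\upsilon_n=r_n^-+O(\delta\|r_n\|).$$
Together with (2.3) and $\|\upsilon_n\|\ge(1-\theta)\|r_n\|$, this gives $\omega_n=1+O(\delta)$ and $\|r_n^-\|\ge c\|r_n\|$.

Thus $\|b_n\|$ is comparable to its largest low component, with constants independent of $n$. Theorem 3.1 and Lemma 3.2(a) give $|z|\le C\operatorname{Re}z$ for every eigenvalue $z$ of $G$. For a low eigenvalue, the logarithm of the modulus of (3.10) is therefore
$$\log c_n-(1+O(\delta))\gamma s\operatorname{Re}z.$$
The leftmost eigenvalues are low and $c_n\to1$, so Theorem 3.1 proves (b).

If $sL<1-2\delta$, there are no high eigenvalues, and eventually $\|Tr_n\|\le3\delta\|r_n\|$. The first entry of the minimum in (2.1) is then at least $\beta\mu\lambda_\infty/(3\delta)>2\lambda_\infty$. Since $\lambda_{n+1}\to\lambda_\infty$, the second entry is selected for all large $n$. This completes (a). □

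## 4. Consequences for the Numerical Example

**The dimension.** In Theorem 3.2, the time $t_n$ has order $nm^{-2/3}$. By (3.7), the factor $\sqrt{\Phi(t)}$ decays like $t^{-1/4}$ at small times and exponentially at large times. Its exponent $x_*$ is the leftmost point of the spectral outline in Theorem 3.1. The separate factor $n^{-\sigma}$ comes from the anchor, which in this example is the solution itself.

**The inertia.** Within (C2), inertia multiplies both the time $t_n$ and the exponent $\sigma$ by $1/(1-\phi)$. It changes the constant $A$ but not the function $\Phi$.

**The parameter $\beta$.** The product $\gamma\beta$ equals $\tau\eta$, $\tau\eta\beta$, $\eta$, and $\eta\beta$ for Algorithms I, II, III, and IV. To leading order, therefore, $\beta$ affects I and III only through the steps $\lambda_n$, while it also rescales time directly in II and IV.

The roles are reversed in Theorem 3.3 if the first entry of the minimum in (2.1) is strictly smaller infinitely often. The rate is then
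$$(1+o(1))\,\frac\gamma{16}\Big(\frac3m\Big)^{2/3}.$$
This is independent of $\mu$ and $\lambda_1$. It is independent of $\beta$ for II and IV, and proportional to $1/\beta$ for I and III.

**Scope.** The runs plotted in [1] use an unscaled initial point and $\lambda_1=0.6$, so they lie outside the hypotheses of Theorem 3.2. Their parameters satisfy the hypotheses of Theorem 3.3 once $\phi$ is set to zero. That theorem does not bound the time needed to reach the eventual rate, and we give no error terms for a fixed dimension.

## 5. Conclusions

We determined the limiting outline of the left end of the spectrum of the test matrix in [1], including the constant in its spectral gap. For small random starts, stable steps, and non-exceptional inertia, the four algorithms share the error curve defined by (3.4). Without inertia and under a bound on the relaxation, we found their eventual rate and a dichotomy for their limiting step size. It remains open which alternative in Theorem 3.3(a) occurs for a given growth sequence, and what the error curve becomes when the predictor steps repeatedly exceed $1/L$.
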